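# A FINITE-DIMENSIONAL PROOF OF THE NONSMOOTH SANDWICH THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a locally Lipschitz function $h$ on $\mathbf R^n$ lie between a closed proper convex function and a closed proper concave one. Lewis and Lucchetti showed, under an interiority, a global Lipschitz, or a growth condition, that the slope of some affine separator is a limit of Clarke subgradients of $h$. We deduce this from a telescoping sum, the ordinary nonsmooth mean value theorem, and Kakutani's theorem in Euclidean space. The proof does not use the Clarke–Ledyaev inequality, spaces of curves, or smoothing. An example shows that the interior cannot be replaced by the relative interior.

**Key words.** sandwich theorem, squeeze theorem, Fenchel duality, mean value theorem, fixed point, Clarke subdifferential

**AMS subject classifications.** 49J52, 90C46, 26D07

## 1. Introduction

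Consider closed proper convex functions $f$ and $g$ and a locally Lipschitz function $h$ on $\mathbf R^n$, with $f\ge h\ge -g$. The slopes of the affine functions lying between $f$ and $-g$ form the set
$$L=\{y\in\mathbf R^n: f^*(y)+g^*(-y)\le 0\}.$$
The main result of Lewis and Lucchetti [8, Theorems 3.5–3.7] is that
$$L\cap \operatorname{cl}(\operatorname{Im}\partial h)\neq\emptyset$$
whenever $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$, or $h$ is globally Lipschitz, or $f$ outgrows $h$ in a suitable sense. We give a short proof of all three cases (Theorem 3.2).

The proof in [8] is the last of three stages. Clarke and Ledyaev [3] first established a mean value inequality for two convex sets by a fixed point argument involving trajectories. Lewis and Ralph [9] converted it into a sandwich theorem on compact sets, from which [8] proceeds by approximation. Some relatives of the inequality have variational proofs [4], [5] (see also [6]). However, in [4] one of the sets is a point, and [5] compares the infima of a linear functional over the two sets. Separation requires comparing an infimum with a supremum.

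The shortest earlier proof of the compact case that we know, and the closest to ours, is due to Borwein and Fitzpatrick [1].¹ When $h$, $f^*$, and $g^*$ are smooth, they apply the Arzelà–Ascoli and Schauder theorems to find an arc with
$$z(t)=\int_0^t\nabla f^*\big(\nabla h(z(s))\big)\,ds+\int_t^1\nabla g^*\big(-\nabla h(z(s))\big)\,ds,$$
and conclude with Jensen's inequality. The general case then requires regularizing $f$ and $g$, mollifying $h$, and removing both approximations.

We borrow from that argument the shape of the path and the use of Jensen's inequality. Our observation is that a *polygon* will do, provided each edge carries a slope that reproduces the increment of $h$ along it exactly. The increments then telescope with no error term, even for nonsmooth data. Both approximations become unnecessary, as do the integral equation and the function space. One application of Kakutani's theorem produces the polygon, and a nested intersection removes the compactness assumption.

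The main theorem is proved in sections 2 and 3. Section 4 recovers the squeeze theorems of [8]. In section 5 we answer Questions 1 and 2 of [8] in the negative and explain why a fixed point theorem is to be expected in the proof.

¹ Our accounts of the proofs in [1] and [3] are from memory. No argument below depends on them.

## 2. Notation and preliminary results

We write $B$ for the closed unit ball, $I_A$ for the indicator function of a set $A$, and $\Gamma_0$ for the proper lower semicontinuous convex functions on $\mathbf R^n$. The conjugate of $f$ is $f^*(y)=\sup_x\{\langle y,x\rangle-f(x)\}$. Given $f,g\in\Gamma_0$ and $C\subset\mathbf R^n$, define the closed set
$$L(C)=\{y:\ \langle y,u-v\rangle\le f(u)+g(v)\ \text{ for all }u,v\in C\}.$$
Thus $L(\mathbf R^n)=L$.

For $h$ locally Lipschitz on an open set, the *Clarke subdifferential* $\partial h(x)$ is the nonempty compact convex set with support function
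$$h^\circ(x,d)=\limsup_{z\to x,\ t\searrow0}\frac{h(z+td)-h(z)}{t}.$$
The graph of $\partial h$ over a compact set is compact [2, Propositions 2.1.2 and 2.1.5]. We put $\partial h(A)=\bigcup_{x\in A}\partial h(x)$ and $\operatorname{Im}\partial h=\partial h(\mathbf R^n)$.

We shall use two classical results.

THEOREM 2.1 (Lebourg; see [2, Theorem 2.3.7]). *If $h$ is Lipschitz near the segment $[a,b]$, then $h(b)-h(a)=\langle y,b-a\rangle$ for some $y\in\partial h([a,b])$.*

THEOREM 2.2 (Kakutani [7]). *Let $X$ be a nonempty compact convex subset of a Euclidean space. If a multifunction $F$ from $X$ to itself has closed graph and nonempty convex values, then $x\in F(x)$ for some $x\in X$.*

The slopes we allow on an edge $[a,b]$ are the elements of
$$D(a,b)=\{y\in\operatorname{conv}\partial h([a,b]):\ \langle y,b-a\rangle=h(b)-h(a)\}.$$
Note that $D(a,a)=\partial h(a)$.

PROPOSITION 2.1. *If $h$ is Lipschitz near a compact convex set $C$, then $D$, restricted to $C\times C$, has nonempty convex values and compact graph.*

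*Proof.* The values are clearly convex, and they are nonempty by Theorem 2.1. By Carathéodory's theorem, $y\in D(a,b)$ exactly when
$$y=\sum_{j=0}^n\lambda_jw_j,\qquad w_j\in\partial h(a+t_j(b-a)),\qquad \langle y,b-a\rangle=h(b)-h(a)$$
for some $\lambda$ in the unit simplex, $t_j\in[0,1]$, and vectors $w_j$. These conditions define a compact set of tuples $(a,b,y,\lambda,t,w)$, and the graph is a projection of that set. $\square$

## 3. Sandwich theorems

We begin with the compact case, which is essentially [9, Theorem 2].

THEOREM 3.1. *Let $f,g\in\Gamma_0$, and let $C$ be a compact convex set meeting both $\operatorname{dom}f$ and $\operatorname{dom}g$. If $h$ is Lipschitz near $C$ and $f\ge h\ge-g$ on $C$, then*
$$L(C)\cap\partial h(C)\ne\emptyset .$$

*Proof.* Let $S(y)$ be the set of pairs $(u,v)$ maximizing
$$\Phi(y,u,v)=\langle y,u-v\rangle-f(u)-g(v)$$
over $C\times C$. The function $\Phi$ is upper semicontinuous, continuous in $y$, and concave in $(u,v)$. Hence $S$ has closed graph and nonempty convex values. The maximum is finite because $C$ meets both domains.

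Fix a positive integer $N$ and a closed ball $K\supset\partial h(C)$. To each point $(u_i,v_i,y_i)_{i=1}^N$ of $(C\times C\times K)^N$ associate the polygon in $C$ with vertices
$$z_i=\frac{u_1+\dots+u_i+v_{i+1}+\dots+v_N}{N},\qquad i=0,\dots,N.$$
By Proposition 2.1, Kakutani's theorem applies to the multifunction sending this point to $\prod_{i=1}^N \big(S(y_i)\times D(z_{i-1},z_i)\big)$. At a fixed point,
$$(u_i,v_i)\in S(y_i)\quad\text{and}\quad y_i\in D(z_{i-1},z_i)\qquad\text{for all } i.$$
Since $z_i-z_{i-1}=(u_i-v_i)/N$, we have
$$\frac1N\sum_{i=1}^N\langle y_i,u_i-v_i\rangle=\sum_{i=1}^N\big(h(z_i)-h(z_{i-1})\big)=h(z_N)-h(z_0).$$
Now $z_N$ is the average of the $u_i$ and $z_0$ is the average of the $v_i$. Convexity of $f$ and $g$ therefore gives
$$\frac1N\sum_{i=1}^N\Phi(y_i,u_i,v_i)\le h(z_N)-h(z_0)-f(z_N)-g(z_0)\le0 .$$
So $\Phi(y_i,u_i,v_i)\le0$ for some $i$. As $(u_i,v_i)$ is a maximizer, this says that $y_i\in L(C)$.

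For every $N$ we have thus found $a,b\in C$ with $\|a-b\|\le(\operatorname{diam}C)/N$ and a point of $L(C)\cap D(a,b)$. Let $N\to\infty$. Since the graph of $D$ is compact and $L(C)$ is closed, $L(C)$ meets $D(z,z)=\partial h(z)$ for some $z\in C$. $\square$

The main theorem follows by enlarging $C$. Its cases (a), (b), and (c) are Theorems 3.5, 3.7, and 3.6 of [8], respectively. The truncation to balls and the reduction of (c) to (a) are ideas from that paper.

THEOREM 3.2. *Let $f,g\in\Gamma_0$, and let $h:\mathbf R^n\to\mathbf R$ be locally Lipschitz with $f\ge h\ge -g$. Assume one of the following:*

(a) $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$;

(b) *$h$ is globally Lipschitz;*

(c) $\displaystyle\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|}>\max\Big\{\limsup_{\|x\|\to\infty}\frac{h(x)}{\|x\|},\,0\Big\}$.

*Then some $y\in\operatorname{cl}(\operatorname{Im}\partial h)$ satisfies $f^*(y)+g^*(-y)\le0$.*

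*Proof.* The closed sets
$$A_k=L(kB)\cap\operatorname{cl}(\operatorname{Im}\partial h),\qquad k=1,2,\dots,$$
decrease to $L\cap\operatorname{cl}(\operatorname{Im}\partial h)$, and Theorem 3.1 shows that they are nonempty for all large $k$. It is therefore enough that one of them be bounded.

Under (b), $\operatorname{Im}\partial h$ is bounded. Under (a), for some $\varepsilon>0$, each of the $2n$ coordinate vectors $\pm\varepsilon e_j$ can be written as $u-v$ with $f(u)+g(v)<\infty$. Once $kB$ contains these finitely many points $u$ and $v$, the inequalities defining $L(kB)$ bound every coordinate of $y$.

To reduce (c) to (a), choose $0<\alpha<\beta$ and $\gamma$ such that $h\le\alpha\|\cdot\|+\gamma$ and $f\ge\beta\|\cdot\|-\gamma$ everywhere. This is possible by (c), since $f$ and $-h$ are bounded below on compact sets. For $k\ge\alpha+1$,
$$f(u)+k\|x-u\|-h(x)\ \ge\ (\beta-\alpha)\|u\|+\|x-u\|-2\gamma .$$
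The right side is nonnegative unless $u$ and $x$ both lie in a certain ball independent of $k$. On that ball the left side is nonnegative once $k$ is a Lipschitz constant for $h$ there, because $f(u)\ge h(u)$. For large $k$, then,
$$p(x)=\inf_u\{f(u)+k\|x-u\|\}$$
is an everywhere finite convex function with $f\ge p\ge h$. Apply case (a) to $p$, $g$, and $h$, and use $f^*\le p^*$. $\square$

The one-sided result [8, Theorem 3.8] follows as it does there.

COROLLARY 3.1. *If $f\in\Gamma_0$ and $h:\mathbf R^n\to\mathbf R$ is locally Lipschitz with $f\ge h$, then $\operatorname{dom}f^*$ meets $\operatorname{cl}(\operatorname{Im}\partial h)$.*

*Proof.* Take a closed unit ball $C$ centered at a point of $\operatorname{dom}f$, and apply Theorem 3.2(a) with $g=I_C-\min_Ch$. $\square$

## 4. Squeeze theorems

For completeness we derive the remaining theorems of [8]. The first is [8, Theorem 4.1], obtained by the same localization as there. In it, $\partial f$ and $\partial g$ are the subdifferentials of convex analysis.

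THEOREM 4.1. *Let $f,g\in\Gamma_0$, and let $h$ be locally Lipschitz with $f\ge h\ge-g$. If $f(x)=-g(x)$, then*
$$\partial f(x)\cap\partial h(x)\cap-\partial g(x)\ne\emptyset .$$

*Proof.* For $\delta>0$, Theorem 3.1 provides $y_\delta\in L(x+\delta B)\cap\partial h(x+\delta B)$. Setting $v=x$ gives $\langle y_\delta,u-x\rangle\le f(u)-f(x)$ for $u$ near $x$, so $y_\delta\in\partial f(x)$. Setting $u=x$ gives $-y_\delta\in\partial g(x)$ in the same way. As $\delta\searrow0$, the vectors $y_\delta$ have a cluster point in $\partial h(x)$, and it belongs to all three sets. $\square$

This yields [8, Theorem 3.4].

COROLLARY 4.1. *Let $f,g\in\Gamma_0$, and let $h$ be locally Lipschitz with $f\ge h\ge-g$. If $\operatorname{ri}(\operatorname{dom}f^*)\cap\operatorname{ri}(-\operatorname{dom}g^*)\ne\emptyset$, then $L\neq\emptyset$. If in addition $\inf(f+g)=0$, then $L$ meets $\operatorname{Im}\partial h$.*

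*Proof.* Under this hypothesis Fenchel's theorem [10, Theorem 31.1] says that
$$\inf(f+g)=-\inf_y\{f^*(y)+g^*(-y)\},$$
with the left infimum attained. If the common value is positive, then $L\ne\emptyset$. Otherwise $f(x)+g(x)=0$ for some $x$, and the vector $y\in\partial h(x)$ given by Theorem 4.1 satisfies $f^*(y)+g^*(-y)=-f(x)-g(x)=0$. $\square$

When all the functions are locally Lipschitz, telescoping works without any fixed point. The case $k=3$ below is [8, Theorem 4.2]. The general case is due to Borwein and Fitzpatrick [1], who also avoid the Clarke–Ledyaev inequality, and we claim no novelty for the argument.

THEOREM 4.2. *If the locally Lipschitz functions $f_1\ge\dots\ge f_k$ on $\mathbf R^n$ agree at $x$, then $\bigcap_{i=1}^k\partial f_i(x)\ne\emptyset$.*

*Proof.* Assume $x=0$. If the conclusion fails, the compact convex set $\prod_i\partial f_i(0)$ misses the diagonal of $(\mathbf R^n)^k$. Strict separation gives vectors $d_i$ with $\sum_i d_i=0$ and $\sum_i f_i^\circ(0,d_i)<0$. Put $s_i=d_1+\dots+d_i$, so that $s_0=s_k=0$. For $t>0$,
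$$\sum_{i=1}^k\big(f_i(ts_i)-f_i(ts_{i-1})\big)=\sum_{i=1}^{k-1}(f_i-f_{i+1})(ts_i)\ge0 .$$
Dividing by $t$ and letting $t\searrow0$ gives $\sum_i f_i^\circ(0,d_i)\ge0$, a contradiction. $\square$

## 5. Final remarks

Questions 1 and 2 of [8] ask whether the conclusion of Theorem 3.2 follows from
$$\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset\qquad\text{or from}\qquad\operatorname{ri}(\operatorname{dom}f^*)\cap\operatorname{ri}(-\operatorname{dom}g^*)\ne\emptyset .$$
It can fail even when both conditions hold and $h$ is smooth. We do not know an earlier source for the following example.

EXAMPLE 5.1. On $\mathbf R^3$ let $f=1+I_{\mathbf Re_1}$, $g=1+I_{\mathbf Re_2}$, and
$$h(x)=e^{-x_2}-e^{-x_1}+x_3(x_1+x_2).$$
Then $f\ge h\ge-g$. The domains of $f$, $g$, $f^*$, and $g^*$ are subspaces, so both conditions hold, and $L=\{y:y_1=y_2=0\}$. However, every gradient $y=\nabla h(x)$ satisfies
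$$y_1-y_2=e^{-x_1}+e^{-x_2}\ge2e^{-(x_1+x_2)/2}=2e^{-y_3/2}.$$
Thus $\operatorname{Im}\partial h$ lies in the closed set $\{y:y_1-y_2\ge2e^{-y_3/2}\}$, which misses $L$.

One might also hope to replace Kakutani's theorem by a minimization. The last example shows that any proof of Theorem 3.2(a) is within a few lines of a proof of Brouwer's theorem.

EXAMPLE 5.2. Let $T:\mathbf R^m\to B$ be smooth, and define $h(x,w)=\langle w,x-T(x)\rangle$ on $\mathbf R^{2m}$. Since $\|x\|-\|x\|^2\le\frac14$, the functions
$$f=\tfrac14+I_{\{w=-x\}},\qquad g=\tfrac14+I_{\{w=x\}}$$
satisfy $f\ge h\ge-g$. Condition (a) holds and $L=\{0\}$, so $h$ has arbitrarily small gradients. Their $w$-components give a sequence with $x_r-T(x_r)\to0$. This sequence is bounded, and its cluster points are fixed by $T$. Every continuous map of $B$ into itself is a uniform limit on $B$ of such maps $T$, and so it has a fixed point too.
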